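# On the mixing closure: hard separation, long coefficients and short MIR proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the elementary mixing closure of Dash and Günlük (2008), in which an inequality may have any number of terms. We prove that deciding whether a given point violates a mixing inequality is $\mathrm{NP}^{\mathrm{PP}}$-hard. For translated rational cones, and already for pure integer corner relaxations, the problem is $\mathrm{NP}^{\mathrm{PP}}$-complete. We also construct pure integer sets, with $O(q)$ variables and constraints and $O(q)$-bit entries, for which every rational description of the closure contains an inequality with $\Omega(2^q)$ bits.

Nevertheless, every mixing inequality for a rational polyhedron has an MIR proof in which the number of cuts is polynomial in the size of the polyhedron, however many terms the inequality has. The dependence on the data cannot be removed, even with two integer variables.

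With $p\ge2$ integer variables, every mixing inequality is also certified by a branch-and-bound tree that uses split disjunctions and has $O(p^4\log p)$ nodes. Together with a theorem of Gläser and Pfetsch, this shows that certain polynomial-size 0-1 systems in $n$ variables cannot be refuted with fewer than $2^{n^{\Omega(1)}}$ rational mixing cuts.

## 1 Introduction

The mixing set of Günlük and Pochet [12] is
$$S=\{(s,z)\in\mathbb R_+\times\mathbb Z^t:\ s+z_k\ge\beta_k,\ k=1,\dots,t\},$$
where $0<\beta_1<\dots<\beta_t\le1$. Its points satisfy the $t$-term mixing inequalities of type I and type II,
$$s+\beta_1z_1+\sum_{k=2}^t(\beta_k-\beta_{k-1})z_k\ge\beta_t, \tag{1}$$
$$s+(\beta_1+1-\beta_t)z_1+\sum_{k=2}^t(\beta_k-\beta_{k-1})z_k\ge\beta_t. \tag{2}$$
Dash and Günlük [8] made these into a cutting plane rule for general mixed-integer sets, by substituting affine functions for $s$ and the $z_k$. They proved that the resulting closure is a polyhedron, and that (1) and (2) can be derived with $O(t^2)$ mixed-integer rounding (MIR) cuts.

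In $S$, the number of terms is the number of integer variables. In a general set the functions $z_k$ may be linearly dependent, and $t$ may be far larger than the input. The bounds in [8] on the number of terms needed are exponential for pure integer sets and involve nested factorials for mixed-integer sets. This leaves two questions open. How hard is the mixing closure? Can one mixing cut do the work of exponentially many MIR cuts? The lower bound for mixing proofs in [8], which rests on [7], counts terms and does not bound the number of cuts.

We answer both questions. Exact separation over the mixing closure is $\mathrm{NP}^{\mathrm{PP}}$-hard, and is complete for this class on translated cones (Theorem 3.4). It is therefore outside the polynomial hierarchy unless the hierarchy collapses. For the Gomory-Chvátal and split closures the same problem is NP-complete [10, 4], and membership in the mixed-integer hull is in NP. Those three polyhedra can be described by inequalities of polynomial size [5]. The mixing closure in general cannot (Theorem 3.5).

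The answer to the second question is negative. Every mixing inequality for a rational polyhedron has an MIR proof with polynomially many cuts (Corollary 4.4). It also has a branch-and-bound certificate whose size is polynomial in the number of integer variables alone (Theorem 5.1). This gives a lower bound on the number of cuts in mixing proofs (Corollary 5.3).

Among related results, Dey [9] proved a lower bound on the MIR rank of (1) for $S$ that is logarithmic in the number of integer variables. Theorem 4.5 shows that for general sets the rank is unbounded with only two integer variables. For pure integer sets, Bhardwaj and Narayanan obtained split proofs of polynomial size in fixed dimension [2], and a polynomial bound on split rank in any dimension [3]. Neither result gives proofs of polynomial length when the dimension varies.

Section 2 reformulates mixing inequalities and their separation. Section 3 treats the closure, Section 4 treats MIR proofs, and Section 5 treats branch-and-bound.

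### 1.1 Preliminaries

Let $P=\{x\in\mathbb R^n:Ax\ge b\}$ be nonempty, and let $P_I$ consist of its points with $x_i\in\mathbb Z$ for $i\in I$. Put $p=|I|\ge1$ and $d=p+1$. An *integral form* is a function $a_0+\sum_{i\in I}a_ix_i$ with integer coefficients. The integral forms span a real vector space of dimension $d$.

Following [8], a matrix with rows $\lambda^1,\dots,\lambda^t$ is *good* if each
$$z_k=\lambda^kAx-\lceil\lambda^kb\rceil+1$$
is an integral form and the numbers $\beta_k=\lambda^kb-\lceil\lambda^kb\rceil+1$ are strictly increasing. The *mixing inequalities* generated by this matrix are (1) and (2), with
$$s=\sum_j\max\{0,-\lambda^1_j,\dots,-\lambda^t_j\}\,(Ax-b)_j .$$
The *mixing closure* $clo(P_I)$ consists of the points of $P$ that satisfy all such inequalities.

A *split disjunction* is $z\le0\vee z\ge1$ for an integral form $z$. A *split cut* is an inequality valid on both resulting parts of $P$. Split cuts and MIR cuts are equivalent [14]. An *MIR proof* is a sequence of inequalities, each a split cut for the polyhedron defined by $Ax\ge b$ and its predecessors. Its *length* is the number of inequalities. The *MIR rank* of an inequality is the least number of rounds of all split cuts after which it is valid.

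We use three known results.

1. Inequalities (1) and (2) have MIR proofs of length $O(t^2)$ from the constraints of $S$ [8, Theorem 5.1].
2. E-MAJSAT is $\mathrm{NP}^{\mathrm{PP}}$-complete [13]. Given a Boolean formula $\varphi(u,w)$, this problem asks whether for some $u$ more than half of the assignments $w$ satisfy $\varphi$.
3. $\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm P^{\mathrm{PP}}$, where PH is the polynomial hierarchy [15].

## 2 Mixing systems and their violation

### 2.1 Mixing inequalities as integrals

A *mixing system* $(s,Z)$ consists of an affine function $s$ and a left-continuous step function $Z$ from $\mathbb R$ to the integral forms, such that
$$Z(\theta+1)=Z(\theta)+1\quad\text{and}\quad s+Z(\theta)\ge\theta\ \text{ on }P\qquad(\theta\in\mathbb R).$$
Its inequality is
$$M:=s+\int_0^1Z(\theta)\,d\theta-1\ \ge\ 0. \tag{3}$$
Suppose $Z$ jumps at $\beta_1<\dots<\beta_t$ in $(0,1]$, and put $z_k=Z(\beta_k)$. Then (3) is exactly (2), and we say that the system has $t$ terms. Its *spacing* $\delta\in(0,1]$ is the least distance between two jumps of $Z$ in $\mathbb R$.

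Every type II inequality has the form (3). So does every type I inequality, after adding the term $z_{t+1}=1$, $\beta_{t+1}=1$ if $\beta_t<1$.

As $Z(\theta)-\theta$ has period 1, we have
$$\int_{\tau-1}^{\tau}Z(\theta)\,d\theta=M+\tau-s\qquad(\tau\in\mathbb R). \tag{4}$$
To *shift* a system by $\tau$ is to replace $s$ by $s+Z(\tau)-\tau$ and $Z(\theta)$ by $Z(\theta+\tau)-Z(\tau)$. This leaves $M$ unchanged, and afterwards $Z(0)=0$ and $s\ge0$ on $P$. Shifting by a jump also gives $\beta_t=1$ and $z_t=1$. Substitution into the proofs of [8] then derives (3) from the $t$ inequalities $s+z_k\ge\beta_k$ with $O(t^2)$ MIR cuts.

### 2.2 A criterion for separation

Fix $\bar x\in P$, and let a bar denote evaluation at $\bar x$. Given an affine function $s$, the *level* of an integral form $z$ is $\min_P(s+z)$. A system is *tight* if $Z(\beta)$ has level $\beta$ at every jump $\beta$.

A *chain* at $\bar x$ consists of $s$ and integral forms $z_1,\dots,z_t$ with finite levels $\gamma_1,\dots,\gamma_t$ and
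$$\bar z_1<\dots<\bar z_t<\bar z_{t+1}:=\bar z_1+1 .$$
Its *gaps* are $\epsilon_k=\bar z_{k+1}-\bar z_k$, its *slacks* are $g_k=\bar s+\bar z_k-\gamma_k\ge0$, and its *value* is
$$\frac12\Big(1-\sum_k\epsilon_k^2\Big)-\sum_k\epsilon_kg_k .$$
The chain is *monotone* if $\gamma_1<\dots<\gamma_t<\gamma_1+1$.

The next proof uses the familiar staircase construction for separating over $S$. A quadratic expression like the one above, in the gaps between the $\beta_k$, appears in [8, Lemma 3.1].

**Lemma 2.1** *(a) For every chain with $t$ forms there is a tight system with the same $s$ and at most $t$ terms, whose violation $-\bar M$ is at least the value of the chain. Up to integer constants, it uses only forms of the chain.*

*(b) For every system with $t$ terms there is a monotone chain with the same $s$, made of at most $t$ values of $Z$, whose value is at least $-\bar M$.*

**Proof.** Fix $s$ and any list $z_1,\dots,z_t$ of integral forms with finite levels. Call the forms $z_k+j$, $j\in\mathbb Z$, candidates. Among candidates of level at least $\theta$, let $Z^*(\theta)$ be the one that is smallest at $\bar x$, breaking ties by the least $k$. As $\theta$ grows, this choice changes only when $\theta$ passes the level of the chosen candidate. Thus $(s,Z^*)$ is a tight system with at most $t$ terms. Let $M^*\ge0$ be its inequality.

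Let $B(\xi)$ be the highest level of a candidate $z$ with $\bar z\le\xi$. Then
$$\{(\theta,\xi):\theta-\bar s\le\xi<\bar Z^*(\theta)\}=\{(\theta,\xi):B(\xi)<\theta\le\xi+\bar s\}.$$
This region is invariant under translation by $(1,1)$, so its parts in the strips $0\le\theta<1$ and $0\le\xi<1$ have equal area. Hence
$$\bar M^*+\frac12=\int_0^1\big(\bar s+\bar Z^*(\theta)-\theta\big)d\theta=\int_0^1\big(\bar s+\xi-B(\xi)\big)d\xi . \tag{5}$$
Both integrands have period 1, and both are nonnegative because $\bar x\in P$.

If the list is a chain, then $B\ge\gamma_k$ on $[\bar z_k,\bar z_{k+1})$, with equality if the chain is monotone. The last integral is therefore at most $\sum_k(\epsilon_k^2/2+\epsilon_kg_k)$, again with equality in the monotone case. This proves (a).

For (b), start with the forms of the given system. Each $Z(\theta)$ is a candidate of level at least $\theta$, so $\bar M^*\le\bar M$. Repeatedly delete a form from the list if a candidate coming from another form is no larger at $\bar x$ and has no lower level. This does not change $B$. The remaining candidates with $0\le\bar z<1$ form a monotone chain, and by (5) its value is $-\bar M^*$. ∎

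**Theorem 2.2** *For $\bar x\in P$ the following are equivalent:*

*(i) $\bar x\notin clo(P_I)$;*

*(ii) $\bar x$ violates the inequality of some mixing system;*

*(iii) some chain at $\bar x$ has positive value.*

**Proof.** We have seen that (i) implies (ii), and Lemma 2.1(b) shows that (ii) implies (iii).

Assume (iii). Lemma 2.1(a) gives a violated tight system, which we shift so that $\beta_t=1$ and $z_t=1$. By linear programming duality, $s+z_k-\beta_k=\mu^k(Ax-b)$ for some $\mu^k\ge0$. Put $\lambda^k=\mu^k-\mu^t$. Then $\lambda^k(Ax-b)=z_k-\beta_k$, so these rows form a good matrix with the same $z_k$ and $\beta_k$. As $-\lambda^k\le\mu^t$, the function that this matrix substitutes for $s$ is at most $\mu^t(Ax-b)=s$ on $P$. Therefore $\bar x$ violates its mixing inequality. ∎

In particular, the closure depends only on $P$ and $I$, and not on the system describing $P$.

## 3 Complexity of the mixing closure

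### 3.1 Bounding the number of terms

In this subsection $A$ is integral, and $\Delta\ge1$ bounds the absolute values of its subdeterminants.

**Lemma 3.1** *For every $c^0\in\mathbb R^n$ there is a finite set $V$ of rational vectors with the following properties. Each $c\in V$ satisfies $\|c-c^0\|_\infty\le1$ and has a common denominator at most $n!\Delta^n$. For any chain whose function $s$ has linear part $c^0x$, replacing $s$ by $cx$ for a suitable $c\in V$ gives a chain of no smaller value.*

**Proof.** Let $E$ be the set of integer vectors $e$ with $\|e\|_\infty\le\Delta$. Let $V$ be the vertex set of the polytope
$$F=\{c:\ ce\ge\lfloor c^0e\rfloor\ \text{ for all }e\in E\}.$$
The distance bound holds because $E$ contains the unit vectors and their negatives. The denominator bound follows from Cramer's rule.

Let $a$ be an integer vector such that $(c^0+a)x$ attains its minimum over $P$, say at $x^*$. Then $c^0+a$ lies in the cone generated by the rows of $A$ that are tight at $x^*$. By Cramer's rule, this cone is defined by inequalities $ce\ge0$ with $e\in E$. Since $ae$ is an integer, the cone contains all of $F+a$. Thus $\min_P(c+a)x=(c+a)x^*$ for every $c\in F$.

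The value of the chain is therefore an affine function of $c\in F$, and it is largest at a vertex. ∎

**Theorem 3.2** *Let $A$ and $b$ be integral, and put $D=n!\Delta^{n+1}$. Every mixing inequality is implied by $Ax\ge b$ and the inequalities of at most $n+1$ mixing systems, each with spacing at least $D^{-2}$ and hence at most $D^2$ terms.*

**Proof.** Let the inequality come from $(s,Z)$, and let $\bar x\in P$ violate it. Apply Lemmas 2.1(b), 3.1 and 2.1(a) in turn. This gives a violated tight system whose function $s$ is $cx$ for some $c\in V$.

A finite minimum over $P$ is attained at a point with common denominator at most $\Delta$. So the jumps of the new system, being levels, have denominators at most $D$. Its spacing is therefore at least $D^{-2}$.

The new system is determined by $c$ and by the values of $Z$, modulo constants, that it uses. Hence only finitely many systems arise as $\bar x$ varies. By Helly's theorem, $n+1$ of them suffice. ∎

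### 3.2 Embedding a two-stage program

We next show that membership in the closure can encode the sum of exponentially many optimal values.

Consider integer variables $u\in\mathbb Z^r$ and $w\in\mathbb Z^q$, where $r\ge0$ and $q\ge1$, and a vector $y$ of further variables, each integer or continuous. A *two-stage program* is a list of constraints
$$0\le\ell_j(u,w,y)\le1\qquad(j=1,\dots,m),$$
where the $\ell_j$ are affine with integer coefficients and every variable is itself one of the $\ell_j$. We require that every binary $(u,w)$ has a feasible $y$, and write $\Phi(u,w)$ for the minimum of $\ell_1$ over such $y$. We also require two further properties.

- (A1) $\Phi(u,0)=0$ for all binary $u$.
- (A2) For a given integer $L\ge1$, the following holds whenever $0\le e<1$: a point that meets the integrality conditions and has $-e\le\ell_j\le1+e$ for all $j$ satisfies $\ell_1\ge\Phi(u,w)-Le$.

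Put $N=2^q$, $\langle w\rangle=\sum_i2^{i-1}w_i$ and $\Phi^*=\min_u\sum_w\Phi(u,w)$, so that $0\le\Phi^*\le N-1$. Define
$$h=\frac1{4m(m+1)N},\qquad\eta=\frac h{2NL},$$
$$\omega^*=\frac14+\frac{h(N-1)(1-hN)}2,\qquad\kappa^*=\frac{\omega^*-\eta h\Phi^*}m,\qquad\kappa_0=\kappa^*-\frac{h^2}{2m}.$$
Since $hN\le1/8$ and $\eta\le1/16$, we have $m\kappa^*\ge1/4+h/4$. Hence $\kappa_0\ge1/(4m)$.

Introduce an integer coordinate $a_0$. Make each $\ell_j$ linear in the row vector $a=(a_0,u,w,y)$ by multiplying its constant term by $a_0$. Let $R$ be the integer matrix for which the entries of $aR$ are
$$\ell_j(a),\ a_0-\ell_j(a)\ \ (j\le m);\qquad -u_i,\ u_i-a_0\ \ (i\le r);\qquad -(m-r)a_0, \tag{6}$$
with $\ell_1(a)$ first. These entries sum to zero, so $R\mathbf 1=0$. Each coordinate of $a$ is an entry or a sum of two entries, so $RT=\mathrm{Id}$ for an explicit 0-1 matrix $T$.

Define a column vector $\bar\zeta$ by $a\bar\zeta=a_0/2-h\langle w\rangle$. Put $f=\bar\zeta-\eta Re_1$, where $e_1$ is the first unit vector. Choose an integer $K$, of polynomial size, such that $Kf$ is integral and $K$ exceeds $6m$ times the sum of the absolute values of the entries of $\mathrm{Id}-TR$. Let
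$$P=\{(\zeta,v):\ \zeta=f+Rv,\ \ v\ge0,\ \ \zeta_i=0\text{ for every continuous coordinate }i\text{ of }a\}. \tag{7}$$
We take the components of $\zeta$ and of $Kv$ as the variables, and require all of them to be integers. For every $\kappa\ge0$, the point
$$x(\kappa)=(\bar\zeta,\bar v),\qquad\bar v=\kappa\mathbf 1+\eta e_1,$$
belongs to $P$.

**Lemma 3.3** *For $\kappa\ge0$, we have $x(\kappa)\in clo(P_I)$ if and only if $\kappa\ge\kappa^*$. Moreover, every monotone chain of positive value at $x(\kappa_0)$ has $N+1$ forms.*

**Proof.** *Step 1: Rewriting chains.* Call $a$ admissible if it meets the integrality conditions. Then $a\zeta$ agrees on $P$ with an integral form.

A *configuration* consists of a nonempty finite set $\mathcal A$ of admissible vectors and a vector $c$, such that the numbers $a\bar\zeta$ are distinct modulo 1 and $c+aR\ge0$ for all $a\in\mathcal A$. Let $\epsilon_a$ be the distance from $a\bar\zeta$ up to the next of these numbers modulo 1. Put $\omega=\frac12(1-\sum_a\epsilon_a^2)$ and
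$$\mathrm{val}(\mathcal A,c)=\omega-\sum_a\epsilon_a(c+aR)\bar v=\omega-\kappa\,c\mathbf 1-\eta\sum_a\epsilon_a\big(c_1+\ell_1(a)\big). \tag{8}$$
With $s=cv$, the slack of $a\zeta$ is at most $(c+aR)\bar v$. So every configuration gives a chain whose value is at least (8).

Conversely, let $\kappa\ge1/(4m)$, and take a monotone chain of positive value with $t$ forms. Some slack is below $1/2$. By monotonicity any two slacks differ by less than 1, so all are below $3/2$. Subtracting $z_1$ from every form and adding it to $s$, we may assume that $z_1=0$.

By duality, $s-\gamma_1$ agrees on $P$ with $cv$ for some $c\ge0$, and $c\bar v=g_1$. Write $z_k$ as $a\zeta+K\nu v$ plus an integer, with $a$ and $\nu$ integral. By duality again, we can change the continuous coordinates of $a$ so that
$$\mu:=c+aR+K\nu\ge0,\qquad\mu\bar v=g_k .$$
All entries of $c$ and $\mu$ lie in $[0,6m]$, because $\bar v\ge\mathbf 1/(4m)$. As $R(\mathrm{Id}-TR)=0$,
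$$K\nu(\mathrm{Id}-TR)=(\mu-c)(\mathrm{Id}-TR).$$
The entries on the left are multiples of $K$, and those on the right are smaller than $K$ in absolute value. Hence $\nu=\nu TR$, and $K\nu v=K\nu T(\zeta-f)$ on $P$.

Since $Kf$ is integral, $z_k$ agrees on $P$ with $a'\zeta$ plus an integer, where $a'=a+K\nu T$ is admissible and $\mu=c+a'R$. Thus the chain has the same value as a configuration with $|\mathcal A|=t$.

*Step 2: Separating $x(\kappa)$ when $\kappa<\kappa^*$.* Let $u$ attain $\Phi^*$. Let $\mathcal A$ consist of $0$ and, for each binary $w$, a vector $(1,u,w,y)$ with $y$ optimal. Let $c$ be zero on the first group of entries in (6), equal to $u_i,1-u_i$ on the second group, and equal to $m-r$ on the last entry. Then $c\mathbf 1=m$.

The gap is $1/2-h(N-1)$ for the vector $0$. For the other vectors it is $1/2$ if $w=0$ and $h$ otherwise. This gives $\omega=\omega^*$, and by (A1) the value (8) equals $m(\kappa^*-\kappa)$. By Theorem 2.2, $x(\kappa)\notin clo(P_I)$ when $\kappa<\kappa^*$.

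*Step 3: The shape of a configuration of positive value.* Let $\kappa\ge\kappa_0$ and $\mathrm{val}(\mathcal A,c)>0$. Subtracting an admissible vector $a'$ from all members of $\mathcal A$, and adding $a'R$ to $c$, preserves the value. So we may assume that $0\in\mathcal A$ and that $a_0\ge0$ on $\mathcal A$. In particular $c\ge0$.

Let $W=\max_{\mathcal A}a_0$. Each of the $r$ pairs of entries of $c$ in the second group has sum at least $W$, and the last entry is at least $(m-r)W$. Hence $c\mathbf 1=mW+e$, where $e\ge0$ is at least the sum of the entries of $c$ in the first group.

It follows that each $w_i$ ranges, on $\mathcal A$, over an interval of length at most $W+e\le c\mathbf 1$. So $h\langle w\rangle$ ranges over an interval of length at most $\tau=hN\,c\mathbf 1$.

Modulo 1, the numbers $a\bar\zeta$ therefore lie in two opposite arcs of length $\tau$, and in one such arc if $W=0$. If $\tau<1/2$, the two empty arcs give $\sum\epsilon_a^2\ge2(1/2-\tau)^2$, so $\omega\le1/4+\tau$. If also $W=0$, one gap is at least $1-\tau$, so $\omega\le\tau$. Both bounds are trivial when $\tau\ge1/2$.

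Now $\mathrm{val}(\mathcal A,c)\le\omega-\kappa\,c\mathbf 1$ and $\kappa-hN\ge1/(4(m+1))$. A positive value thus requires $W\ge1$ and $c\mathbf 1<m+1$. Consequently $W=1$ and $e<1$.

Every $a\in\mathcal A$ satisfies $-e\le\ell_j(a)\le a_0+e$ for all $j$. So $u$ and $w$ are binary, and they vanish when $a_0=0$. As the numbers $a\bar\zeta$ are distinct, $0$ is the only member with $a_0=0$, and the other members have distinct $w$. These other members all have the same $u$. Otherwise some pair of entries of $c$ in the second group would sum to at least 2, giving $e\ge1$.

*Step 4: Bounding the value.* The numbers $a\bar\zeta$ are now among those of Step 2. Deleting one of those numbers merges two gaps and lowers $\omega$ by their product, which is at least $h^2$. So if some binary $w$ were missing, we would have
$$\mathrm{val}(\mathcal A,c)\le\omega^*-h^2-m\kappa_0=\eta h\Phi^*-h^2/2\le0 .$$
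Hence $|\mathcal A|=N+1$. By (A1), (A2) and $\eta L\le\kappa$,
$$0<\mathrm{val}(\mathcal A,c)\le\omega^*-\kappa(m+e)-\eta(h\Phi^*-Le)\le m(\kappa^*-\kappa).$$
Thus there is no monotone chain of positive value when $\kappa\ge\kappa^*$. Theorem 2.2 and Lemma 2.1(b) complete the proof. ∎

### 3.3 The separation problem

**Theorem 3.4** *Given a rational translated cone $P=\{x:A(x-x^0)\ge0\}$, a set $I$ and a rational point $\bar x\in P$, it is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether $\bar x\notin clo(P_I)$. Hardness already holds for pure integer corner relaxations, that is, for sets*
$$\{(\zeta,v')\ \text{integral}:\ \zeta=f+R'v',\ v'\ge0\}.$$

**Proof.** *Hardness.* Let $\varphi(u,w_1,\dots,w_{q-1})$ be an instance of E-MAJSAT. Build a circuit of NAND gates that computes $w_q\wedge\neg\varphi$, with one integer variable $y_g$ for each gate $g$.

For a gate with inputs $\alpha$ and $\alpha'$, impose $0\le\alpha+\alpha'+2y_g-2\le1$. For binary values, this says that $y_g$ is the output of the gate. Add the bounds $0$ and $1$ on all variables, and let $\ell_1$ be the output of the circuit. This is a two-stage program with $L=1$. It has no continuous variables, so (7) is a corner relaxation.

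Here $\Phi^*$ is the minimum, over $u$, of the number of falsifying assignments among the $N/2$ possible ones. The instance is positive exactly when $\Phi^*<N/4$. By Lemma 3.3, this holds exactly when $x(\kappa)\notin clo(P_I)$ for $\kappa=(\omega^*-\eta hN/4)/m$. The construction takes polynomial time.

*Membership.* Scale $A$ to be integral, and let $F$ be the smallest face of $P$ containing $\bar x$. It is again a translated cone. A chain for $P$ is a chain for $F$ of no smaller value. Conversely, take a chain for $F$, and add to $s$ a large multiple of the sum of the slacks of the constraints tight at $\bar x$. By duality, this gives a chain for $P$ of the same value. (See [6] for the corresponding property of other closures.) We may therefore assume that $P=F$.

In a chain of positive value some $g_k$ is below $1/2$, and we may assume that $z_k=0$. Up to a constant, $s=\mu A(x-x^0)$ with $\mu\ge0$ and $\mu A(\bar x-x^0)<1/2$. The multipliers of rows tight at $\bar x$ can be set to zero without changing $s$ on $P$. The others are at most exponential in the input size. By Lemma 3.1, we may then take $s=cx$ with $c$ of polynomial size.

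Guess $c$, and choose a positive integer $Q$, of polynomial size, such that $Qx^0$ and $Qcx^0$ are integral. Every finite level is attained at $x^0$, and so is a multiple of $1/Q$. Let $\psi(j)$ be the least value at $\bar x$ of an integral form of level at least $j/Q$. The largest violation by a system with $s=cx$ is
$$1-c\bar x-\frac1Q\sum_{j=1}^Q\psi(j). \tag{9}$$

By duality, $\psi(j)$ is the optimum of a mixed-integer program of polynomial size, and it is at least $j/Q-c\bar x$. Feasibility of this program does not depend on $j$, and we reject $c$ if it fails. After multiplication by a common denominator of $\bar x$, each $\psi(j)$ is an integer computable in polynomial time with an NP oracle.

Testing whether (9) is positive is therefore in $\mathrm{PP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{PP}}$. Hence the problem is in $\mathrm{NP}^{\mathrm{PP}}$. ∎

The violations in this reduction are exponentially small. The theorem concerns exact separation.

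### 3.4 Inequalities of exponential size

**Theorem 3.5** *For every $q\ge1$ there is a pure integer set, with $O(q)$ variables and constraints and entries of $O(q)$ bits, such that:*

*(a) the mixing inequalities with fewer than $2^q$ terms do not suffice to describe its mixing closure;*

*(b) every description of the closure by rational inequalities contains one with $\Omega(2^q)$ bits.*

**Proof.** Take $r=0$ and continuous variables $y_0,\dots,y_q$. We use the McCormick lower bounds on the products $w_iy_0$. Let $\ell_1=1-y_0$. The other $\ell_j$ are the variables themselves, the functions $y_i-y_0-w_i+1$ for $i=1,\dots,q$, and the function $y_0+\sum_{i=1}^q2^{i-1}y_i$.

For binary $w$, the point with $y_0=1/(1+\langle w\rangle)$ and $y_i=w_iy_0$ is feasible. If all constraints hold to within $e$, then $y_i\ge w_iy_0-e$, and so $y_0(1+\langle w\rangle)\le1+Ne$. Thus
$$\Phi(w)=1-\frac1{1+\langle w\rangle},$$
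and (A1) and (A2) hold with $L=N$. We get $\Phi^*=N-H_N$, where $H_N=1+\frac12+\dots+\frac1N$. The set (7) has the stated size.

By Lemma 3.3, $x(\kappa_0)$ is outside the closure. A $t$-term mixing inequality violated by this point gives a monotone chain of positive value with at most $t+1$ forms. Hence $t\ge N$, which proves (a).

For (b), suppose that all inequalities in a description have at most $\sigma$ bits. There are then finitely many of them. By Lemma 3.3, one of them is tight at $x(\kappa^*)$ and violated at $x(\kappa)$ for $\kappa<\kappa^*$. Solving the resulting linear equation shows that $\kappa^*$, and hence $H_N$, has $O(\sigma+q^2)$ bits.

Every prime in $(N/2,N]$ divides exactly one of $1,\dots,N$, and so divides the denominator of $H_N$. By the prime number theorem, the product of these primes is $2^{\Omega(N)}$. Therefore $\sigma=\Omega(N)$. ∎

## 4 MIR proofs for inequalities with many terms

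### 4.1 Linear dependence among the terms

Fix a mixing system, and put $z_{t+1}=z_1+1$. A continuous, piecewise linear function $\phi$ with period 1 and slopes in $[-1,1]$ is *null* if
$$\sum_{k=1}^t\phi(\beta_k)(z_{k+1}-z_k)=0 \tag{10}$$
as an affine function of $x$. For a null function, integration by parts gives
$$\int_{\tau-1}^\tau\phi'(\theta)Z(\theta)\,d\theta=\phi(\tau)\qquad(\tau\in\mathbb R). \tag{11}$$

The next lemma lets us replace the number of terms by the dimension. It uses disjoint bump functions, as in the classical estimates of widths of Lipschitz classes.

**Lemma 4.1** *There is a set $\Sigma\supseteq\mathbb Z$, with period 1 and at most $d+1$ points in $[0,1)$, such that for every $\tau$ some null function satisfies $\phi(\tau)=\mathrm{dist}(\tau,\Sigma)$.*

**Proof.** Call an interval $[\tau-\rho,\tau+\rho]\subseteq[0,1]$, with $\rho>0$, bad if no null function has $\phi(\tau)=\rho$.

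Take $d+1$ pairwise disjoint intervals of this form, with centers $\tau_i$ and radii $\rho_i$. Let $\phi_i$ be the periodic extension of $\max\{0,\rho_i-|\theta-\tau_i|\}$ from $[0,1]$. The left side of (10) lies in a space of dimension $d$, so some nontrivial combination $\phi=\sum c_i\phi_i$ satisfies (10). Scale it so that $c_j=\max_i|c_i|=1$ for some $j$. Then $\phi$ is null and $\phi(\tau_j)=\rho_j$.

So no $d+1$ bad intervals are pairwise disjoint. By Gallai's theorem on intervals, any finite family of bad intervals can be met by $d$ points. By compactness of $[0,1]^d$, the same holds for the whole family. Let $\Sigma$ consist of $0$, these $d$ points, and their integer translates.

For every $\tau$, each $\rho$ with $0<\rho<\mathrm{dist}(\tau,\Sigma)$ is then a value of $\phi(\tau)$ for some null function, and so is $0$. The set of such values is closed, since it is the projection of a polyhedron in the variables $\phi(\tau),\phi(\beta_1),\dots,\phi(\beta_t)$. ∎

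**Lemma 4.2** *Let $s'$ be affine, let $Y$ be a step function from $(0,1]$ to the integral forms, and let $0=\theta_0<\dots<\theta_N=1$. Consider the inequalities*
$$s'+Y(\theta)\ge\theta_j\qquad(\theta_{j-1}<\theta\le\theta_j,\ \ j=1,\dots,N).$$
*Then $s'+\int_0^1Y\ge1$ has an MIR proof of length $O(dN^2)$ from at most $(d+1)N$ of them.*

**Proof.** Choose a uniformly random point in each interval, and replace $Y$ on that interval by its value at the chosen point. Call the result $\tilde Y$. The inequality $s'+\int_0^1\tilde Y\ge1$ mixes at most $N$ of the given inequalities, so it has an MIR proof of length $O(N^2)$ from them.

The expectation of $\int_0^1\tilde Y$ is $\int_0^1Y$. By Carathéodory's theorem, the desired inequality is a convex combination of $d+1$ outcomes. ∎

### 4.2 Proofs of polynomial length

**Theorem 4.3** *The inequality of a mixing system with spacing $\delta$ has an MIR proof of length $O(d^3\log^3(2/\delta))$.*

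**Proof.** Put $\ell=\log_2(2/\delta)$, and take $\Sigma$ from Lemma 4.1. We first show that, for each jump $\beta$, the inequality
$$M+s+Z(\beta)\ge\beta+\tfrac12\mathrm{dist}(\beta,\Sigma) \tag{12}$$
has an MIR proof of length $O(d\ell^2)$. We then mix a small number of these inequalities.

*Deriving (12).* For this part, shift the system by $\beta$. Then $0$ is a jump, $Z(0)=0$, and (12) becomes $M+s\ge\phi(0)/2$ for a null function $\phi$ of the shifted system. Define
$$G(\xi)=\int_0^\xi\Big(\frac12-\frac{\phi'(\theta)}4\Big)d\theta .$$
This function maps $[0,1]$ increasingly onto $[0,1/2]$, and $G(\xi)\le3\xi/4$. Put $Y(\theta)=Z(G^{-1}(\theta))$ for $0<\theta\le1/2$, and $Y(\theta)=1$ for $1/2<\theta\le1$. By (11),
$$s+\int_0^1Y-1=s+\frac12\int_0^1Z-\frac{\phi(0)}4-\frac12=\frac12\Big(M+s-\frac{\phi(0)}2\Big).$$

On $P$ we have $s+Y(\theta)\ge\min\{1,4\theta/3\}$. We also have $s+Y(\theta)\ge\delta$, because the first positive jump of $Z$ is at least $\delta$. Partition $(0,1]$ at the points $\delta(4/3)^j<1$, $j\ge0$. All premises of Lemma 4.2, with $s'=s$, are then valid for $P$, and $N=O(\ell)$. This derives (12) with $O(d\ell^2)$ cuts.

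*Mixing the inequalities (12).* Return to the original system. For each $\sigma\in\Sigma\cap[0,1]$, mark the points $\sigma\pm\delta(3/2)^j$, $j\ge0$, and the at most three jumps within distance $\delta$ of $\sigma$. The marked points divide $(0,1]$ into $N=O(d\ell)$ intervals.

Let $J=(\theta',\theta'']$ be one of these intervals, let $\theta\in J$, and let $\beta$ be the first jump with $\beta\ge\theta$. Then $Z(\theta)=Z(\beta)$.

Case 1: $J\subseteq[\sigma-\delta,\sigma+\delta]$ for some $\sigma\in\Sigma\cap[0,1]$. Then the interior of $J$ contains no jump, so $\beta\ge\theta''$.

Case 2: There is no such $\sigma$. Then, for every $\sigma\in\Sigma\cap[0,1]$, the interval $J$ lies between two consecutive points of one of the sequences $\sigma\pm\delta(3/2)^j$. Hence $\theta''-\theta'\le\frac12\mathrm{dist}(\theta,\Sigma)$. As $\xi+\frac12\mathrm{dist}(\xi,\Sigma)$ increases with $\xi$,
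$$\beta+\tfrac12\mathrm{dist}(\beta,\Sigma)\ge\theta+\tfrac12\mathrm{dist}(\theta,\Sigma)\ge\theta''.$$

In both cases (12) implies $M+s+Z(\theta)\ge\theta''$. Apply Lemma 4.2 with $s'=M+s$ and $Y=Z$. Its conclusion is $2M\ge0$. It takes $O(d^3\ell^2)$ cuts and uses $O(d^2\ell)$ inequalities (12), each of which takes $O(d\ell^2)$ cuts. ∎

Combining this with Theorem 3.2 removes all reference to the particular inequality.

**Corollary 4.4** *Let $A$ and $b$ be integral, and let $D$ be as in Theorem 3.2. Every mixing inequality for $P_I$ has an MIR proof of length $O(nd^3\log^3(2D))$. This is polynomial in the encoding size of $A$.*

The bound is on the number of cuts. Theorem 3.5 rules out a polynomial bound on the number of bits.

### 4.3 MIR rank with two integer variables

No bound in terms of the dimension alone is possible in Corollary 4.4. Put $a_k=(k,\lfloor k\sqrt2\rfloor)$, and let
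$$P_t=\{(s,z)\in\mathbb R\times\mathbb R^2:\ s+a_kz\ge1-2^{-k},\ k=0,\dots,t\},$$
where $z_1$ and $z_2$ are the integer variables. The constraint with $k=0$ is $s\ge0$.

**Theorem 4.5** *The MIR rank, with respect to $P_t$, of the type I mixing inequality*
$$s+\sum_{k=1}^t2^{-k}a_kz\ge1-2^{-t}$$
*tends to infinity with $t$.*

**Proof.** Let $C_0=\bigcap_tP_t$. For a split disjunction $\pi z\le\pi_0\vee\pi z\ge\pi_0+1$, call the convex hull of the two resulting parts of $C_r$ its split hull. Let $C_{r+1}$ be the intersection of all these hulls. The points of $C_r$ survive $r$ rounds of split cuts on every $P_t$.

Put $\alpha=(1,\sqrt2)$ and $o=(1,0,0)$. Note that $a_kz\ge k\,\alpha z-|z_2|$. Hence $C_0$, and therefore every $C_r$, contains $o$ and the point $o+(|z_2|,z)$ for each $z\in\mathbb Z^2$ with $\alpha z>0$.

Let $H$ be the open halfspace of directions $g=(g_0,w)$ with $\alpha w>0$. We claim that for every $r$ and every $g\in H$, we have $o+\xi g\in C_r$ for all small $\xi>0$.

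For $r=0$, this holds because $o$ satisfies every constraint strictly, and $g_0+a_kw\ge0$ for all but finitely many $k$.

Assume the claim for $r$, and fix $g\in H$. Apply the claim to the vertices of a simplex in $H$ with $g$ in its interior. This shows that $C_r$ contains a ball, of some radius $\rho>0$, around a point $o+\xi g$ with $\xi>0$. If $\|\pi\|_2\ge1/\rho$, the split hull contains the center of this ball, and hence the segment from $o$ to it.

Only finitely many nonzero $\pi$ remain, so we may treat them one at a time. The case $\pi w=0$ is immediate, and by symmetry we may assume that $\pi w>0$. For small $\xi$, only $\pi_0=0$ matters. Since $\alpha$ and $\pi$ are linearly independent, the open cone
$$\{z:\ 0<\alpha z<(\alpha w/\pi w)\,\pi z\}$$
is nonempty. It therefore contains an integer point $z'$. Put $g'=(|z'_2|,z')$ and $g''=g-(\pi w/\pi z')g'$.

The point $o+g'$ lies in $C_r$ and has $\pi z\ge1$. Also $g''\in H$, so some point $o+\xi''g''$ with $\xi''>0$ lies in $C_r$, and it has $\pi z=0$. As $g$ is a positive combination of $g'$ and $g''$, the split hull contains $o+\xi g$ for small $\xi$. This proves the claim.

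Let $a_\infty=\sum_{k\ge1}2^{-k}a_k$, $w=(1,0)$ and $g=(-a_\infty w-1,w)$. By the claim, every $C_r$ contains a point with $s+a_\infty z<1$. This point violates the stated inequality for all large $t$. ∎

## 5 Branch-and-bound and the number of mixing cuts

A *branch-and-bound tree* branches on a split disjunction at each internal node. The polyhedron of a node is obtained from $P$ by adding the branching constraints on the path from the root. For such trees, the dependence on the data disappears.

**Theorem 5.1** *For every mixing system there is a branch-and-bound tree with $O(d^4\log d)$ nodes such that $M\ge0$ is valid for the polyhedron of every leaf.*

**Proof.** Say that a statement *holds* at a node if it is true at all points of its polyhedron with $M<0$. Call the node *closed* if there are no such points. If $z>-1$ holds for an integral form $z$, then branching on $z\le-1\vee z\ge0$ gives one closed child and one child where $z\ge0$. Call this a *rounding*.

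We have $M+\frac12=\int_0^1(s+Z(\theta)-\theta)\,d\theta$. By Carathéodory's theorem, this is a convex combination of $d+1$ values of the integrand. These are nonnegative on $P$, and one has weight at least $1/(d+1)$. After shifting by the corresponding $\theta$, the inequalities $0\le s<d$ hold at the root. Take $\Sigma$ from Lemma 4.1 for the shifted system. We will lower the upper bound on $s$ from $d$ to $0$.

Suppose that $s\le\tau$ holds at a node. Then $Z(\theta)>-1$ holds for all $\theta\in(\tau-1,\tau]$. Take a null function with $\phi(\tau)=\mathrm{dist}(\tau,\Sigma)$. By (4) and (11),
$$M+\tau-\mathrm{dist}(\tau,\Sigma)-s=\int_{\tau-1}^\tau(1-\phi'(\theta))Z(\theta)\,d\theta .$$
The right side is a nonnegative combination of at most $d$ of these forms $Z(\theta)$. After $d$ roundings, $s<\tau-\mathrm{dist}(\tau,\Sigma)$ holds. Call this a *step*.

Let $\sigma'<\sigma$ be consecutive points of $\Sigma$, and put $\rho_0=\sigma-\sigma'$. For $0<\rho\le\rho_0$, one step leads
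$$\text{from}\quad s<\sigma-\rho\quad\text{to}\quad s<\sigma-\min\{2\rho,\rho_0\}. \tag{13}$$

Now suppose that $s<\sigma$ holds at a node. We build a subtree with $O(d^2\log d)$ nodes in which all leaves but one are closed, and $s<\sigma'$ holds at the remaining leaf. The construction has stages $i=0,1,\dots$. Stage $i$ starts with a number $\rho_i\in(0,\rho_0]$. For $i\ge1$, it starts at a node where $s\ge\sigma-\rho_i$ holds.

Split the integral $M+\sigma-s=\int_{\sigma-1}^\sigma Z$ at $\sigma-\rho_i$, and apply Carathéodory's theorem to each part. This writes it as a nonnegative combination of at most $2d+2$ forms $Z(\theta)$ with $\theta\in(\sigma-1,\sigma]$. One of them, say $Z(\theta_i)$, has $\theta_i\in(\sigma-\rho_i,\sigma]$ and coefficient at least $\rho_i/(d+1)$. Round all these forms, and then branch on $Z(\theta_i)\le0\vee Z(\theta_i)\ge1$.

*The child with $Z(\theta_i)\ge1$.* Here $s<\sigma-\rho_i/(d+1)$ holds. By (13), $\lceil\log_2(d+1)\rceil$ steps give $s<\sigma-\rho_i$. For $i=0$ this is the desired leaf. For $i\ge1$ it is closed.

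*The child with $Z(\theta_i)\le0$.* Here $Z(\theta_0)=\dots=Z(\theta_i)=0$. Let $\sigma-\rho_{i+1}$ be the largest $\theta\le\sigma$ for which $Z(\theta)$ is in the linear span of these forms. It exists because $Z$ is a left-continuous step function, and it is at least $\theta_i$. The inequality $s+Z(\theta)\ge\theta$ then gives $s\ge\sigma-\rho_{i+1}$. If $\rho_{i+1}=0$, the node is closed. Otherwise stage $i+1$ starts here.

Each form $Z(\theta_{i+1})$ lies outside the span of the earlier ones. So there are at most $d+1$ stages, each with $O(d\log d)$ nodes.

Finally, $\Sigma$ divides $[0,d]$ into at most $d(d+1)$ intervals. After passing through all of them, $s<0$ holds at the last leaf, which is therefore closed. ∎

Consider now a pure integer set. A *branch-and-mix refutation* is a tree in which each internal node either branches on a split disjunction or adds a rational mixing inequality for its current polyhedron, and in which every leaf has an empty polyhedron. There is no limit on the number of terms or the size of the coefficients. A mixing cutting plane proof of infeasibility is the special case without branching.

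**Corollary 5.2** *Suppose that a pure integer set in $n\ge2$ variables has a branch-and-mix refutation with $L$ nodes. Then it has a branch-and-bound refutation with $O(Ln^4\log n)$ nodes.*

**Proof.** We branch on each cut, as Beame et al. [1] do for Gomory-Chvátal cuts. Given a cut $M\ge0$, choose a positive integer $j$ for which $jM$ is an integral form, and branch on $jM\le-1\vee jM\ge0$. Attach the tree of Theorem 5.1 to the first child, where all its leaves are empty. Continue the given refutation at the second child. ∎

Gläser and Pfetsch [11, Theorem 5] consider a polynomial-size 0-1 system stating that a graph on $r$ vertices has both a $k$-clique and a $(k-1)$-coloring, where $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$. They prove that, for every $\varepsilon>0$, its branch-and-bound refutations have size $2^{\Omega(n^{1/6-\varepsilon})}$, where $n$ is the number of variables. Corollary 5.2 transfers this bound to mixing.

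**Corollary 5.3** *For every fixed $\varepsilon\in(0,1/6)$, every branch-and-mix refutation of this system has $2^{\Omega(n^{1/6-\varepsilon})}$ nodes. In particular, every refutation by rational mixing inequalities contains that many cuts, however many terms each cut has.*
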